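\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Rcg}{R_{\mathrm{cg}}}
\newcommand{\uc}{\underline{c}}
\newcommand{\uf}{\underline{f}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A sharp iteration count for the inverse nonuniform\\ fast Fourier transform based on conjugate gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruiz-Antol\'in and Townsend invert an $N\times N$ nonuniform discrete Fourier transform by running conjugate gradients on the normal equations. For samples within $\gamma/N$ of an equispaced grid, they conjectured that the number of iterations grows with $N$ when $1/4\leq\gamma<1/2$. We prove this in the worst case over samples and data, and we find the order of growth. For fixed $\gamma$ and in exact arithmetic, a relative residual of $e^{-N}\leq\epsilon\leq 1/2$ takes $\Theta(N^{4\gamma-1}\log(1/\epsilon)^{2-4\gamma})$ iterations if $\gamma>1/4$, and $\Theta(\log(1/\epsilon)\log(2N/\log(1/\epsilon)))$ iterations if $\gamma=1/4$. The lower bound comes from slowly modulated samples for which the singular values lie densely in an interval. Voronoi weights and T.~Chan's circulant preconditioner, used separately or together, leave the order unchanged.
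\end{abstract}

\section{Introduction}
Recovering a Fourier series from nonequispaced values is a basic step in signal processing and imaging. Given samples $x_0,\ldots,x_{N-1}$ and data $\uf\in\mathbb{C}^N$, the inverse nonuniform discrete Fourier transform of type II asks for the solution of
\[
\tilde F_2\uc=\uf,\qquad (\tilde F_2)_{jk}=e^{-2\pi i x_jk},\quad 0\leq j,k\leq N-1.
\]
We call the samples \emph{$\gamma$-perturbed} if
\begin{equation}\label{eq:samples}
x_j=(j+\delta_j)/N,\qquad |\delta_j|\leq\gamma<1/2,\quad 0\leq j\leq N-1.
\end{equation}
For such samples, the inverse nonuniform fast Fourier transform (NUFFT) of Ruiz-Antol\'in and Townsend~\cite[Sec.~3.3]{RT} applies the conjugate gradient method (CG) to the Toeplitz system $\tilde F_2^*\tilde F_2\uc=\tilde F_2^*\uf$. An iteration costs two FFTs, so the method is quasi-optimal precisely when few iterations are needed. No bound on their number is given in~\cite{RT}. A footnote there conjectures that it is bounded for $\gamma<1/4$ and grows with $N$ for $1/4\leq\gamma<1/2$. Yu and Townsend~\cite[Sec.~2.1]{YT} proved the first half. They also stated the belief that Krylov methods do not have $\mathcal{O}(N\log N)$ complexity in the second range.

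Let $\uc_k$ be the $k$th CG iterate, computed in exact arithmetic from $\uc_0=0$. Let $\Rcg(N,\gamma,\epsilon)$ be the least $k$ such that $\|\uf-\tilde F_2\uc_k\|_2\leq\epsilon\|\uf\|_2$ for all $\gamma$-perturbed samples and all $\uf$. Throughout, $1/4\leq\gamma<1/2$ is fixed, and all constants, including those in $\lesssim$, $\asymp$, and $\mathcal{O}(\cdot)$, depend on $\gamma$ only. For $t\geq1$, set
\[
\Phi(t)=\begin{cases}1+\log t,&\gamma=1/4,\\ t^{4\gamma-1},&1/4<\gamma<1/2.\end{cases}
\]
This function is increasing, and $\Phi(st)\leq s\Phi(t)$ for $s,t\geq1$.

\begin{theorem}\label{thm:main}
Let $N\geq1$, $0<\epsilon\leq1/2$, and $\ell=\min\{N,\lceil\log(1/\epsilon)\rceil\}$. Then
\[
\Rcg(N,\gamma,\epsilon)\asymp\ell\,\Phi(N/\ell).
\]
\end{theorem}

At a fixed precision there are therefore three regimes:
\begin{itemize}
\item For $\gamma<1/4$, the number of iterations is bounded~\cite{YT}.
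\item For $\gamma=1/4$, the worst case is of order $\log N$, and the method is still quasi-optimal.
\item For $1/4<\gamma<1/2$, the worst case is of order $N^{4\gamma-1}$. The method then costs on the order of $N^{4\gamma}\log N$ operations and is not quasi-optimal.
\end{itemize}
Since CG minimizes the residual, the lower bound holds for every method that takes its iterates from the same Krylov spaces.

A large condition number does not force slow convergence. On the standard ill-conditioned example, the ``worst grid'' of~\cite[Sec.~2.4]{RT}, CG needs only $\mathcal{O}(\log(N/\epsilon))$ iterations (see Proposition~\ref{prop:worst}). To slow CG down, the singular values must be spread densely over many scales. Our construction rests on the fact that a periodic perturbation has highly multiple singular values, with singular vectors that can be concentrated on a few periods. If the amplitude of the perturbation drifts slowly, then each period contributes a slightly different singular value. Using a different period for each dyadic range of singular values fills the required interval.

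The closest earlier result is due to Chen, Lin, and Zhang~\cite[Thms.~1.4 and~1.5]{CLZ}. They bound the condition number by $\mathcal{O}(N^{4\gamma-1}\log N)$ and show that the exponent, which was conjectured by Austin and Trefethen~\cite{AT}, is attained. This gives $\Rcg\lesssim N^{4\gamma-1}\log N\log(1/\epsilon)$. We know of no earlier lower bound on $\Rcg$ that grows with $N$. Our upper bound is smaller because we determine the worst-case order of every singular value (see Theorem~\ref{thm:sv}). For the smallest one and $\gamma>1/4$, this also removes the logarithm in~\cite{CLZ}. Our lower bounds concern iterative solvers only; fast direct solvers are given in~\cite{DR,WEB}.

Several of our tools are classical. The connection between nonuniform sampling and weighted Hilbert transforms is due to Pavlov~\cite{Pavlov} (see also~\cite{LS}). The effect of outlying eigenvalues and of eigenvalue density on CG is studied in~\cite{AL,BK}. Choosing hard data from Lagrange interpolation weights is an idea of Greenbaum~\cite{Greenbaum}.

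Section~\ref{sec:count} derives Theorem~\ref{thm:main} from two statements about singular values, and Section~\ref{sec:construct} constructs the hard samples. Section~\ref{sec:other} treats weights, preconditioning, and the transform of type I. The two main estimates are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\section{The iteration count for the inverse transform of type II}\label{sec:count}
Let $A=N^{-1/2}\tilde F_2$ have singular values $\sigma_1\leq\cdots\leq\sigma_N$, in \emph{increasing} order. The large sieve inequality~\cite{MV} states that $\|\tilde F_2\|_2^2\leq N+1/\Delta$ if the samples are $\Delta$-separated modulo $1$. Hence, $\sigma_N\lesssim1$. The CG iterate minimizes the residual over
$\mathcal{K}_k=\operatorname{span}\{(A^*A)^rA^*\uf:0\leq r<k\}$, so that
\begin{equation}\label{eq:min}
\|\uf-\tilde F_2\uc_k\|_2=\min\left\{\|p(AA^*)\uf\|_2:\ \deg p\leq k,\ p(0)=1\right\}.
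\end{equation}
Both of our bounds use the function $S_n(\lambda)=\sin(n\arcsin\sqrt\lambda)/(n\sqrt\lambda)$ with $n$ odd. It is a polynomial of degree $(n-1)/2$, and
\begin{equation}\label{eq:S}
S_n(0)=1,\qquad |S_n(\lambda)|\leq1/(n\sqrt\lambda),\quad 0<\lambda\leq1.
\end{equation}

\subsection{An upper bound via the small singular values}
The following theorem is proved in Appendix~\ref{app:A}.

\begin{theorem}\label{thm:sv}
For all $\gamma$-perturbed samples and $1\leq m\leq N$, we have $1/\sigma_m\lesssim\Phi(N/m)$. If, in addition, $\max_j|\delta_j|\leq\theta$ with $\gamma/2\leq\theta<\gamma$, then
\begin{equation}\label{eq:theta}
\frac1{\sigma_1}\lesssim\begin{cases}1/(1-4\theta),&\gamma=1/4,\\ \Phi(N)^{\theta/\gamma},&\gamma>1/4.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
CG terminates within $N$ steps, so assume that $\ell<N$. The polynomial
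\[
p(\lambda)=S_n(\lambda/\sigma_N^2)^{2\ell}\prod_{j=1}^{\ell}(1-\lambda/\sigma_j^2)
\]
has degree $\ell n$, satisfies $p(0)=1$, and vanishes at $\sigma_1^2,\ldots,\sigma_\ell^2$. Theorem~\ref{thm:sv} gives $\sigma_N/\sigma_j\leq C(\ell/j)\Phi(N/\ell)$ for $j\leq\ell$. By~\eqref{eq:S} and $\ell^\ell/\ell!\leq e^\ell$, for $k>\ell$ we have
\[
|p(\sigma_k^2)|\leq\prod_{j=1}^{\ell}\left(\frac{\sigma_N}{n\sigma_j}\right)^2\leq\left(\frac{eC\,\Phi(N/\ell)}{n}\right)^{2\ell}.
\]
This is at most $e^{-2\ell}\leq\epsilon$ when $n$ is the first odd integer above $e^2C\Phi(N/\ell)$.
\end{proof}

\subsection{A lower bound via nearly equispaced singular values}
The next theorem is proved in Section~\ref{sec:construct}.

\begin{theorem}\label{thm:dense}
There is a constant $c_0>0$ with the following property. For all integers $1\leq m\leq c_0N$, there are $N$ samples satisfying~\eqref{eq:samples}, an integer $J\geq8m$ with $J\gtrsim m\Phi(N/m)$, and a number $h\asymp1/J$, such that each of $mh,(m+1)h,\ldots,Jh$ is within $h/4$ of a singular value of $A$.
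\end{theorem}

These samples have $\sigma_m\leq2mh\lesssim1/\Phi(N/m)$. Since $\sigma_N\lesssim 1$ covers the range $m>c_0N$, the first bound in Theorem~\ref{thm:sv} has the right order for every $m$.

\begin{lemma}\label{lem:poly}
There is an absolute constant $C_0\geq e$ with the following property. Let $m\geq1$, $J\geq8m$, and $|s_j-jh|\leq h/4$ for $m\leq j\leq J$. Then there are real numbers $\omega_j$ with $\sum_j|\omega_j|\leq C_0^m$ such that $p(0)=\sum_{j=m}^J\omega_jp(s_j^2)$ for every polynomial $p$ of degree at most $J/4$.
\end{lemma}

\begin{proof}
By scaling, take $h=1$. Let $n$ be the largest odd integer not exceeding $1+J/(2m+2)$, so that $n\geq J/(8m)$. The polynomial $q(\lambda)=S_n(\lambda/(4J^2))^{2m+2}$ has degree at most $J/2$, and~\eqref{eq:S} gives $|q(s_j^2)|\leq(22m/j)^{2m+2}$. Since $\deg(pq)\leq J-m$, Lagrange interpolation of $pq$ gives the identity with
\[
\omega_j=q(s_j^2)\Lambda_j,\qquad \Lambda_j=\prod_{m\leq l\leq J,\ l\neq j}\frac{s_l^2}{s_l^2-s_j^2}.
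\]
By monotonicity in $s_l$ and $s_j$, the modulus of the $l$th factor is at most
\[
\frac{l^2}{|l^2-j^2|}\left(1\pm\frac1{4l}\right)^2\left(1-\frac1{2|l-j|}\right)^{-1},
\]
with the plus sign for $l<j$ and the minus sign for $l>j$. The product of the correction factors is $\mathcal{O}(j^{1/2}j^{1/2})$ over $l<j$ and $\mathcal{O}((j/J)^{1/2}J^{1/2})$ over $l>j$. Moreover,
\[
\prod_{m\leq l\leq J,\ l\neq j}\frac{l^2}{|l^2-j^2|}=\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\prod_{l=1}^{m-1}\frac{j^2-l^2}{l^2}\leq\frac{2j^{2m-2}}{((m-1)!)^2}.
\]
Thus, $|\omega_j|\lesssim j^{-5/2}(22m)^{2m+2}/((m-1)!)^2$, and Stirling's formula completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Since $\Rcg\geq1$, we may assume that $N\geq1/c_0$. Suppose first that $\epsilon\leq C_0^{-2}$, and set
\begin{equation}\label{eq:m}
m=\left\lfloor\min\left\{c_0N,\ \frac{\log(1/\epsilon)}{2\log C_0}\right\}\right\rfloor\asymp\ell.
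\end{equation}
Take the samples from Theorem~\ref{thm:dense}. Let $s_j$ be a singular value within $h/4$ of $jh$, with unit left singular vector $\underline{u}_j$. Put $\Omega=\sum_j|\omega_j|$ and $\uf=\sum_j(|\omega_j|/\Omega)^{1/2}\underline{u}_j$, which is a unit vector. If $p(0)=1$ and $\deg p\leq J/4$, then Lemma~\ref{lem:poly} and the Cauchy--Schwarz inequality give
\[
1\leq\sum_j|\omega_j|\,|p(s_j^2)|\leq\Omega\,\|p(AA^*)\uf\|_2.
\]
By~\eqref{eq:min}, the residual is at least $C_0^{-m}\geq\sqrt\epsilon>\epsilon$ for all $k\leq J/4$. Hence, $\Rcg>J/4\gtrsim\ell\,\Phi(N/\ell)$.

If $C_0^{-2}<\epsilon\leq1/2$, fix an integer $r$ with $2^{-r}\leq C_0^{-2}$. Applying~\eqref{eq:min} to $r$ successive residuals and multiplying the polynomials shows that $\Rcg(N,\gamma,C_0^{-2})\leq r\Rcg(N,\gamma,\epsilon)$. The first case now applies.
\end{proof}

\subsection{The roles of the data and the samples}
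At high precision the data need not be chosen adversarially, and the stopping rule does not matter.

\begin{corollary}
Let $N$ be sufficiently large and $\epsilon\leq N^{-4}$. There are $\gamma$-perturbed samples and an integer $k\gtrsim\ell\,\Phi(N/\ell)$ such that the following holds with probability at least $1-2/N$ for a standard complex Gaussian vector $\uf$. Every vector in $\mathcal{K}_k$ has relative residual, relative error, and relative residual in the normal equations all greater than $\epsilon$.
\end{corollary}

\begin{proof}
Use the same construction with $8\log C_0$ in place of $2\log C_0$ in~\eqref{eq:m}, and take $k=\lfloor J/4\rfloor$. By a union bound and Markov's inequality, with the stated probability all components of $\uf$ in the left singular basis have modulus at least $1/N$, and $\|\uf\|_2\leq N$. Lemma~\ref{lem:poly} gives $\max_j|p(s_j^2)|\geq C_0^{-m}$, so the relative residual is at least $\epsilon^{1/8}N^{-2}$. The other two quantities are smaller by at most the factor $\sigma_N/\sigma_1$, which is at most $N$ for large $N$. Finally, $\epsilon^{1/8}N^{-3}>\epsilon$.
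\end{proof}

The samples, on the other hand, must be more than ill-conditioned.

\begin{proposition}\label{prop:worst}
Let $\gamma>1/4$, $N\geq3$, and $0<\epsilon\leq 1/2$. Take $\delta_j=\gamma$ for $j\leq\lfloor N/2\rfloor$ and $\delta_j=-\gamma$ otherwise. For every $\uf$, CG reaches a relative residual of $\epsilon$ in $\mathcal{O}(\log(N/\epsilon))$ iterations.
\end{proposition}

\begin{proof}
Each $Nx_j$ is at distance $1/2-\gamma<1/4$ from a half-integer. Among $1/2,\ldots,N-1/2$, the value $\lfloor N/2\rfloor+1/2$ occurs twice, $N-1/2$ does not occur, and the others occur once. Moving one sample to $(N-1/2)/N$ therefore produces a translate of a $(1/2-\gamma)$-perturbed set. Its smallest singular value is $\gtrsim1$, by the first line of~\eqref{eq:theta} with $\theta=\max\{1/8,1/2-\gamma\}$. Only one row has changed, so interlacing gives $\sigma_2\gtrsim1$. The polynomial $(1-\lambda/\sigma_1^2)(1-\lambda/\sigma_N^2)^k$ is then $\mathcal{O}(N^2e^{-ck})$ at every $\sigma_j^2$, for a constant $c>0$.
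\end{proof}

\section{Constructing samples with densely spaced singular values}\label{sec:construct}
From here on, we scale the samples by $N$ and extend them periodically. A \emph{grid} is a sequence $t_j=j+\delta_j$, $j\in\Z$, with $(\delta_j)$ periodic and $|\delta_j|\leq\gamma$. Its singular values are those of the matrix $A$ for one period. They do not change if the sequence $(\delta_j)$ is shifted.

\subsection{Perturbations with a constant amplitude}
Let $L$ be a positive multiple of $8$ and $I_n=\{nL,\ldots,nL+L-1\}$. Set $\chi_j=1$ on the first half of each block $I_n$ and $\chi_j=-1$ on the second half. For $\gamma/2\leq\theta\leq\gamma$, let $Y(L,\theta)$ be the grid $y_j=j+\theta\chi_j$. Let $\tau(L,\theta)$ be the reciprocal of its smallest singular value, which is continuous in $\theta$. The next two lemmas are proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:periodic}
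There is a constant $c_1>0$ such that $\tau(L,\theta)\geq c_1\Phi(L)$ whenever $\theta\geq\gamma-1/\log L$.
\end{lemma}

\subsection{Perturbations with a slowly varying amplitude}
The smallest singular value of $Y(L,\theta)$ approximately survives a slow drift in the amplitude, whatever the grid looks like farther away.

\begin{lemma}\label{lem:transfer}
There is a constant $M_0\geq2$ with the following property. Let $M\geq M_0$ be an integer, $0\leq\kappa\leq1/(M\log L)$, and $|\zeta|\leq1$. Let $X$ be a grid of any period with $\gamma/2\leq|\delta_j|\leq\gamma$ for all $j$, and
\[
\delta_j=\bigl(\theta+\kappa(n+\zeta)\bigr)\chi_j,\qquad j\in I_n,\quad |n|\leq8M.
\]
Then $X$ has a singular value $\sigma$ with $|1/\sigma-\tau(L,\theta)|\lesssim\Phi(L)/M$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $L_r$ be the least positive multiple of $8$ with $c_1\Phi(L_r)\geq2^{r+1}$. Then $\Phi(L_r)\asymp2^r$ for large $r$. If $D/\log L\leq\gamma/2$, then~\eqref{eq:theta} shows that $\tau(L,\gamma-D/\log L)/\Phi(L)$ is $\mathcal{O}(1/D)$ for $\gamma=1/4$ and $\mathcal{O}(e^{-(4\gamma-1)D/\gamma})$ for $\gamma>1/4$. We can therefore fix integers $D\geq2$ and $r_0$ such that
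\[
(D+1)/\log L_r\leq\gamma/2,\qquad \tau(L_r,\gamma-D/\log L_r)\leq2^r,\qquad r\geq r_0.
\]
By Lemma~\ref{lem:periodic} and continuity, each number in $[2^r,2^{r+1}]$ equals $\tau(L_r,\theta)$ for some
\begin{equation}\label{eq:range}
\gamma-D/\log L_r\leq\theta\leq\gamma-1/\log L_r.
\end{equation}

Let $r_1\geq r_0+3$ be an integer to be chosen, and put $h=2^{-r_1}/m$ and $M_r=C_1m2^{r_1-r}$, where $C_1\geq M_0$ is a large integer constant. For $r_0\leq r\leq r_1$, define the $r$th \emph{ramp} to consist of $9(D+1)M_r+1$ consecutive blocks of length $L_r$. Each block carries the sign pattern $\chi$, and the amplitude rises from $\gamma-(D+1)/\log L_r$ to $\gamma$ in steps of $\kappa=1/(9M_r\log L_r)$.

We have $L_r\asymp2^{r/(4\gamma-1)}$ for $\gamma>1/4$ and $L_r\asymp\exp(2^{r+1}/c_1)$ for $\gamma=1/4$. Since $4\gamma-1<1$, the total length of the ramps is dominated by the last one, and is at most $C_2mL_{r_1}$ for a constant $C_2\geq1$. Choose $r_1$ as large as possible subject to $C_2mL_{r_1}\leq N$. Then $r_1\geq r_0+3$ provided that $m\leq c_0N$, where $c_0=1/(C_2L_{r_0+3})$. By maximality,
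\[
\Phi(N/m)\leq\Phi(C_2L_{r_1+1})\lesssim2^{r_1}.
\]
Define $\delta_0,\ldots,\delta_{N-1}$ by listing the ramps one after another and setting the remaining entries to $\gamma$.

Let $2^{-r-1}\leq s\leq2^{-r}$ with $r_0\leq r\leq r_1$, and choose $\theta$ in~\eqref{eq:range} with $\tau(L_r,\theta)=1/s$. Some block of the $r$th ramp has an amplitude within $\kappa$ of $\theta$ and at least $9M_r$ blocks of that ramp on each side. Shift this block to $I_0$. Lemma~\ref{lem:transfer} gives a singular value $\sigma$ with $|1/\sigma-1/s|\leq C2^r/M_r$, where $C$ does not depend on $C_1$. If $C_1\geq8C$, then $\sigma\leq2s$ and
\[
|\sigma-s|\leq2C\,2^{-r}/M_r=2Ch/C_1\leq h/4.
\]
This covers every $s$ in $[2^{-r_1},2^{-r_0}]=[mh,Jh]$, where $J=m2^{r_1-r_0}$. Finally, $J\geq8m$ and $J\gtrsim m\Phi(N/m)$.
\end{proof}

\section{Other iterative inverse transforms}\label{sec:other}
\subsection{Weights and a circulant preconditioner}
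A standard acceleration is to solve $\tilde F_2^*W\tilde F_2\uc=\tilde F_2^*W\uf$, where $W$ is diagonal and holds the Voronoi weights $W_j=(t_{j+1}-t_{j-1})/2$~\cite{FGS}. Another is T.~Chan's preconditioner~\cite{Chan}, which is the circulant matrix $\mathcal{C}$ nearest to $A^*WA$ in the Frobenius norm.

\begin{theorem}\label{thm:precond}
Theorem~\ref{thm:main} also holds for CG with Voronoi weights, with T.~Chan's preconditioner, or with both. Here the relative residual is measured in the norm $\|W^{1/2}\cdot\|_2$, and $W=I$ if no weights are used.
\end{theorem}

Both devices rescale the problem by bounded factors that depend mainly on nearby samples, so Lemma~\ref{lem:transfer} remains valid. The proof is in Appendix~\ref{app:precond}. We make no claim about arbitrary weights or arbitrary circulant preconditioners.

\subsection{The inverse transform of type I}
The type-I matrix with frequencies $Nx_0,\ldots,Nx_{N-1}$ is $\tilde F_1=\tilde F_2^{\intercal}$. It is inverted in~\cite{RT} by applying CG to $\tilde F_1\tilde F_1^*\underline{y}=\uf$ and returning $\tilde F_1^*\underline{y}$. The error after $k$ steps is the minimum of $\|p(\tilde F_1^*\tilde F_1)\uc\|_2$ over the polynomials in~\eqref{eq:min}. Since $\tilde F_1$ and $\tilde F_2$ have the same singular values, Theorem~\ref{thm:main} holds for this method with the relative error in place of the relative residual.

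\appendix
\section{Bounding the singular values via a weighted Cauchy matrix}\label{app:A}
We write $\br{a}=1+|a|$, and $\|\cdot\|$ for the $\ell^2$ norm and its operator norm. Conditionally convergent sums and integrals are symmetric limits. For a grid of period $N$, put
\[
G(z)=\prod_{j=0}^{N-1}2\sin\frac{\pi(z-t_j)}N.
\]
Replacing $N$ by a multiple changes at most the sign of $G$. The partial fraction expansion of the cotangent gives $G'(z)/G(z)=\sum_{l\in\Z}1/(z-t_l)$. Likewise, if the nodes $t_l=t_l(s)$ move with periodic velocities $e_l$, then
\begin{equation}\label{eq:flow}
\frac{d}{ds}\log|G(z)|=\Re\sum_{l}\frac{e_l}{t_l-z},\qquad
\frac{d}{ds}\log|G'(t_k)|=\sum_{l\neq k}\frac{e_l-e_k}{t_l-t_k}.
\end{equation}
Let $\delta(t)=\delta_j$ on $[j-1/2,j+1/2)$, and define
\[
U(z)=\exp\int_{-\infty}^{\infty}\frac{\delta(t)\,dt}{t-z}=\exp\left(\frac\pi N\int_0^N\delta(t)\cot\frac{\pi(t-z)}N\,dt\right),\quad\Im z>0,
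\]
and $w_j=|U(j+i)|$.

\begin{lemma}\label{lem:weights}
Suppose that $|\delta_j|\leq\theta$ for all $j$, where $0<\theta\leq\gamma$.
\begin{itemize}
\item[(a)] $|U'(z)/U(z)|\leq2\gamma/\Im z$. In particular, $w_k/w_j\lesssim\br{k-j}^{4\gamma}$.
\item[(b)] $|G(z)|\asymp e^{\pi\Im z}|U(z)|$ for $\Im z\geq1$, and $|G(z)|\asymp|z-t_j|\,w_j$ for real $z$ with $|z-j|\leq1/2$.
\item[(c)] For real $x$ and $R\geq1$, we have $\sum_{|j-x|\leq R}w_j^{\pm2}\lesssim R\,\Phi(R)^{\theta/\gamma}|U(x+iR)|^{\pm2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The imaginary part of $\log U$ is $\pi$ times the Poisson integral of $\delta$. Hence, $|\arg U|\leq\pi\theta$, and $V=U^{\pm1/(2\theta)}$ has nonnegative real part.

(a) The Schwarz--Pick lemma gives $|V'|\leq\Re V/\Im z\leq|V|/\Im z$. For the second claim, integrate from $j+i$ up to height $\br{k-j}$, across, and down to $k+i$.

(b) Move the nodes along $l+s\delta_l$, $0\leq s\leq1$. For $\Im z\geq1$, the first sum in~\eqref{eq:flow} differs from $\log U(z)$ by $\mathcal{O}(\sum_l|l-z|^{-2})=\mathcal{O}(1)$. At $s=0$ we have $|G(z)|=2|\sin\pi z|$, and the first claim follows. On the square $|\Re z-j|\leq1/2$, $0\leq\Im z\leq1$, the logarithmic derivative of $G(z)/(z-t_j)$ is
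\begin{equation}\label{eq:pv}
\sum_{l\neq j}\frac1{z-t_l}=\sum_{l\neq j}\left(\frac1{z-t_l}-\frac1{j-l}\right)=\mathcal{O}(1).
\end{equation}
Comparison with $z=j+i$ gives the second claim.

(c) The Herglotz representation reads
\[
iV(x+Rz)=b+\int_{\mathbb{R}\cup\{\infty\}}\left(z+\frac{1+z^2}{t-z}\right)d\mu(t),
\]
where $b$ is real, $\mu\geq0$, and both $|b|$ and the mass of $\mu$ are at most $|V(x+iR)|$. The points $z_j=(j-x+i)/R$ with $|j-x|\leq R$ are bounded. Uniformly in $t$, they satisfy
\[
\sum_j|t-z_j|^{-4\gamma}\lesssim R^{4\gamma}\sum_{1\leq d\leq3R}d^{-4\gamma}\lesssim R\,\Phi(R).
\]
Since $4\gamma\geq1$, Minkowski's inequality gives $\sum_j|V(j+i)|^{4\gamma}\lesssim R\,\Phi(R)|V(x+iR)|^{4\gamma}$. Now apply H\"older's inequality and use $|V|^{4\theta}=|U|^{\pm2}$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Under the same assumption, let $K$ be a matrix on $\Z\times\Z$ with $|K_{kj}|\leq\eta_n2^{-n}w_k/w_j$ whenever $2^n\leq\br{k-j}<2^{n+1}$. Then $\|K\|\lesssim\sum_{n\geq0}\eta_n\Phi(2^n)^{\theta/\gamma}$. In particular, $\|K\|\lesssim1$ if $|K_{kj}|\lesssim\br{k-j}^{-2}w_k/w_j$.
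\end{lemma}

\begin{proof}
Partition $\Z$ into intervals of length $2^n$. The part of $K$ with $2^n\leq\br{k-j}<2^{n+1}$ has at most five nonzero block diagonals. By Lemma~\ref{lem:weights}(c) with $R=2^{n+2}$, each block has Frobenius norm $\lesssim\eta_n\Phi(2^n)^{\theta/\gamma}$.
\end{proof}

We next express $A^{-1}$ by trigonometric interpolation, as in~\cite{DR,CLZ}. For $\uc\in\mathbb{C}^N$, let $\psi(z)=\sum_{k=0}^{N-1}c_ke^{-2\pi i(k-(N-1)/2)z/N}$. Then
\begin{equation}\label{eq:interp}
\psi(z)=\sum_j\psi(t_j)\frac{\pi\,G(z)}{NG'(t_j)\sin(\pi(z-t_j)/N)},
\end{equation}
where $j$ runs over any $N$ consecutive integers. Let $\xi=1/2$; if all $|\delta_j|\geq\gamma/2$, then we also allow $\xi=0$. Put $\alpha_k=|G(k+\xi)|$ and $\beta_k=|G'(t_k)|$, so that $\alpha_k\asymp\beta_k\asymp w_k$ by Lemma~\ref{lem:weights}(b). Define an infinite matrix and an $N\times N$ matrix by
\[
T_{kj}=\frac{\alpha_k}{\beta_j(k+\xi-t_j)},\qquad T^{(N)}_{kj}=\frac{\pi\alpha_k}{N\beta_j\sin(\pi(k+\xi-t_j)/N)}.
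\]
Over one period, $\sum_k|\psi(k+\xi)|^2=N\|\uc\|^2$ and $\sum_j|\psi(t_j)|^2=N\|A\uc\|^2$. By~\eqref{eq:interp}, the singular values of $T^{(N)}$ are therefore $1/\sigma_1,\ldots,1/\sigma_N$.

For $u\in\ell^2(\Z)$ and $0<\omega<2\pi$, let $\hat u(\omega)=\sum_n(u_{j+nN})_{j=0}^{N-1}e^{-in\omega}$. The Fourier series $\sum_ne^{-in\omega}/(n+a)=\pi e^{ia(\omega-\pi)}/\sin\pi a$ shows that
\begin{equation}\label{eq:bloch}
\widehat{Tu}(\omega)=P(\omega)\,T^{(N)}Q(\omega)^*\,\hat u(\omega),
\end{equation}
where $P=\operatorname{diag}(e^{i(\omega-\pi)(k+\xi)/N})$ and $Q=\operatorname{diag}(e^{i(\omega-\pi)t_j/N})$ are unitary. Consequently,
\begin{equation}\label{eq:spec}
\|T\|=1/\sigma_1,\qquad \operatorname{spec}\begin{bmatrix}0&T\\T^*&0\end{bmatrix}=\{\pm1/\sigma_1,\ldots,\pm1/\sigma_N\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sv}]
Take $\xi=1/2$ and $L=N/m$. For $N\leq3$ the entries of $T^{(N)}$ are bounded, so let $N\geq4$. The vectors with $c_k=0$ for $k>N-m$ form a subspace of dimension $N-m+1$. For these vectors,~\eqref{eq:interp} applies to $\psi(z)e^{-2\pi irz/N}$ for each $0\leq r<m$. Averaging over $r$ inserts the factor $q(z-t_j)$ into~\eqref{eq:interp}, where $q(s)=m^{-1}\sum_{r=0}^{m-1}e^{2\pi irs/N}$. Define
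\[
K_{kj}=\frac{\alpha_k}{\beta_j}\,\frac{\pi q(s)}{N\sin(\pi s/N)},\qquad s=k+\tfrac12-t_j,\quad -N/2<j-k\leq N/2,
\]
and $K_{kj}=0$ otherwise. Let $v_j=\psi(t_j)\operatorname{sgn}G'(t_j)$ for $-N\leq j<2N$ and $v_j=0$ otherwise. Then $|\psi(k+1/2)|=|(Kv)_k|$ for $0\leq k<N$. Thus, $\|\uc\|\leq\sqrt3\|K\|\|A\uc\|$ on the subspace, and the min-max principle gives $1/\sigma_m\leq\sqrt3\|K\|$. Since $|s|\asymp\br{k-j}$, $|s|\leq3N/4$, and $|q(s)|\lesssim\min\{1,L/|s|\}$, we have
\begin{equation}\label{eq:K}
|K_{kj}|\lesssim\frac{w_k}{w_j}\min\left\{\frac1{\br{k-j}},\frac L{\br{k-j}^2}\right\}.
\end{equation}

\emph{The case $\gamma>1/4$.} Let $\max_j|\delta_j|\leq\theta$ with $\gamma/2\leq\theta\leq\gamma$. The exponent $a=(4\gamma-1)\theta/\gamma$ stays in a compact subset of $(0,1)$. Lemma~\ref{lem:kernel} gives
\[
\|K\|\lesssim\sum_{n\geq0}\min\{1,L2^{-n}\}2^{an}\lesssim L^a=\Phi(L)^{\theta/\gamma},
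\]
which proves both claims.

\emph{The case $\gamma=1/4$.} Suppose first that $\max_j|\delta_j|\leq\theta<1/4$. We use the argument of Helson and Szeg\H{o}~\cite{HS}. The function $U_1(z)=U(z+i)$ and its reciprocal are bounded and analytic in the upper half-plane. Split $g\in L^2(\mathbb{R})$ into its positive and negative frequency parts $g_\pm$. Then $\int g_+\overline{g_-}\,U_1^2=0$. Also, $|\arg U_1^2|\leq2\pi\theta$ implies that
\[
\bigl||U_1|^2-\cos(2\pi\theta)U_1^2\bigr|\leq\sin(2\pi\theta)|U_1|^2.
\]
In $L^2(|U_1|^2dt)$ we thus have $|(g_+,g_-)|\leq\sin(2\pi\theta)\|g_+\|\|g_-\|$, and so $\|g_\pm\|\leq\|g\|/\cos(2\pi\theta)$. The Hilbert transform therefore has norm $\lesssim1/(1-4\theta)$ on this space.

Apply the Hilbert transform to step functions and average the result over the cells $[k-1/2,k+1/2)$, on which $|U_1|\asymp w_k$. The average of $1/(t-t')$ over cells $k\neq j$ is $1/(k-j)+\mathcal{O}(\br{k-j}^{-2})$, and it vanishes for $k=j$. By Lemma~\ref{lem:kernel}, we conclude that for \emph{any} grid $(t_j')$,
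\begin{equation}\label{eq:HS}
\left\|\left(\frac{w_k}{w_j\,(k+1/2-t_j')}\right)_{k,j}\right\|\lesssim\frac1{1-4\theta}.
\end{equation}
Taking $t_j'=t_j$ and using~\eqref{eq:spec} proves~\eqref{eq:theta}.

Now assume only that $|\delta_j|\leq1/4$, and let $\eta=1/(2\Phi(L))$. The perturbations $(1-\eta)\delta_j$ have weights $w_j^{1-\eta}$. By~\eqref{eq:HS}, the matrix with entries $(w_k/w_j)^{1-\eta}/(k+1/2-t_j)$ has norm $\lesssim\Phi(L)$. Partition $\Z$ into intervals of length $\lceil L\rceil$, and let $K^0$ be the block tridiagonal part of $T$. By Lemma~\ref{lem:weights}(a), $w_j^\eta$ varies by a bounded factor over two adjacent intervals. Hence, $\|K^0\|\lesssim\Phi(L)$.

For $|s|\leq3N/4$ we have $\pi q(s)/(N\sin(\pi s/N))=1/s+\mathcal{O}(1/L)$. If exactly one of $K_{kj}$ and $K_{kj}^0$ has been cut off, then $|k-j|\geq L/2$. Together with~\eqref{eq:K}, this gives
\[
|K_{kj}-K^0_{kj}|\lesssim\frac{w_k}{w_j}\min\left\{\frac1L,\frac L{\br{k-j}^2}\right\}.
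\]
By Lemma~\ref{lem:kernel}, $\|K-K^0\|\lesssim\sum_n(1+n)\min\{2^n/L,L/2^n\}\lesssim\Phi(L)$.
\end{proof}

\section{Transferring a singular value via a localized singular vector}\label{app:B}
In this appendix $\xi=0$, and the labels $X$ and $Y$ indicate the grid, with $Y=Y(L,\theta)$. We write $\tau=\tau(L,\theta)=\|T_Y\|$, so that $\tau\lesssim\Phi(L)$ by Theorem~\ref{thm:sv}. Integrating the cotangent gives
\begin{equation}\label{eq:cot}
|U_Y(z)|=|\cot(\pi(z+1/2)/L)|^{2\theta}.
\end{equation}
Thus, $|U_Y(z)|\asymp1$ for $\Im z\geq L$, and Lemma~\ref{lem:weights}(c) gives
\begin{equation}\label{eq:block}
\sum_{j\in I_n}(w_j^Y)^{\pm2}\lesssim L\,\Phi(L),\qquad n\in\Z.
\end{equation}

\subsection{The transform without weights or preconditioning}
\begin{proof}[Proof of Lemma~\ref{lem:periodic}]
By~\eqref{eq:cot}, $w^Y_k=1/w^Y_{L/2-1-k}\asymp(L/(k+1))^{2\theta}$ for $0\leq k<L/8$. Consider the submatrix of $T_Y$ with rows $k$ and columns $L/2-1-k'$, where $0\leq k,k'<L/8$. Its entries have one sign and are of size $\asymp w^Y_kw^Y_{k'}/L$. Since $L^{4(\gamma-\theta)}\leq e^4$, we find that
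\[
\tau\gtrsim\frac1L\sum_{k=1}^{L/8}(L/k)^{4\theta}\gtrsim L^{4\gamma-1}\sum_{k=1}^{L/8}k^{-4\gamma}\gtrsim\Phi(L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $R=ML$ and $e_j=t_j-y_j$. We call the union of the blocks $I_\nu$ with $|\nu|\leq2M$ the \emph{window}. Set
\[
\rho=\frac{|G_X(0)|}{|G_Y(0)|},\qquad a_k=\frac{\alpha_k^X}{\rho\,\alpha_k^Y},\qquad b_k=\frac{\beta_k^X}{\rho\,\beta_k^Y}.
\]

\emph{Step 1: Comparing the two grids.} We claim that
\begin{equation}\label{eq:ratio}
|\log a_k|+|\log b_k|\lesssim\br{\nu}/M,\qquad k\in I_\nu,\quad|\nu|\leq2M,
\end{equation}
and that
\begin{equation}\label{eq:high}
|U_X(iR)|\asymp\rho.
\end{equation}
Move the nodes along $t_l(s)=y_l+se_l$, $0\leq s\leq1$, using a common period of $X$ and $Y$. Put
\[
H(z)=\sum_l\frac{e_l}{t_l(s)-z},\qquad B_n(z)=\sum_{l\in I_n}\frac{\chi_l}{t_l(s)-z},
\]
where the term $l=k$ is omitted if $z=t_k(s)$. In the second formula of~\eqref{eq:flow}, the terms containing $e_k$ sum to $\mathcal{O}(|e_k|)=\mathcal{O}(\br{\nu}/M)$, by~\eqref{eq:pv}. To prove~\eqref{eq:ratio}, it is therefore enough to show that $|H(z)-H(0)|\lesssim\br{\nu}/M$ for $z=k$ and $z=t_k(s)$.

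The blocks with $|n|>8M$ contribute $\mathcal{O}(|z|\sum_{|l|\geq8R}l^{-2})=\mathcal{O}(\br{\nu}/M)$ to $H(z)-H(0)$. The others contribute
\begin{equation}\label{eq:near}
\sum_{|n|\leq8M}\kappa(n+\zeta)\bigl(B_n(z)-B_n(0)\bigr).
\end{equation}
For $|n-\nu|\leq1$, a harmonic sum gives $|B_n(z)|\lesssim\log L$. For $|n-\nu|\geq2$, pair each $l$ in the first half of $I_n$ with $l+L/2$. The two terms have opposite signs and sum to $\mathcal{O}(L^{-1}|n-\nu|^{-2})$. In all cases, $|B_n(z)|\lesssim\br{n-\nu}^{-2}\log L$, and likewise $|B_n(0)|\lesssim\br{n}^{-2}\log L$. For $|n|>2|\nu|+2$, the same pairing gives $|B_n'|\lesssim L^{-1}|n|^{-3}$ between $0$ and $z$, so $|B_n(z)-B_n(0)|\lesssim\br{\nu}|n|^{-3}$. Splitting~\eqref{eq:near} at $|n|=2|\nu|+2$ bounds it by $\mathcal{O}(\kappa\br{\nu}\log L)$. This proves~\eqref{eq:ratio}.

For $z=iR$, the blocks with $|n|>8M$ contribute $\mathcal{O}(1)$. So does~\eqref{eq:near}, because $|B_n(iR)|\leq1/M$. Hence, $|G_X(iR)|\asymp\rho|G_Y(iR)|$, and Lemma~\ref{lem:weights}(b) gives~\eqref{eq:high}.

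\emph{Step 2: Localized singular vectors for $Y$.} Take unit vectors $u^0,v^0\in\mathbb{C}^L$ with $T_Y^{(L)}u^0=\tau v^0$ and $(T_Y^{(L)})^*v^0=\tau u^0$. Fix a smooth function $\phi$ with compact support in $(0,2\pi)$ and $\int|\phi|^2=2\pi$. Using~\eqref{eq:bloch} for $Y$, define $u$ and $v$ by $\hat u=\phi\,Qu^0$ and $\hat v=\phi\,Pv^0$. These are unit vectors with
\[
T_Yu=\tau v,\qquad T_Y^*v=\tau u.
\]
The first three derivatives of $P$ and $Q$ are bounded independently of $L$. Integration by parts shows that the restrictions of $u$ and $v$ to $I_n$ have norm $\lesssim\br{n}^{-3}$. Since $\phi$ vanishes near $0$ and $2\pi$, the restrictions of $u$, viewed as vectors in $\mathbb{C}^L$, sum to zero over $n$. The same is true of $v$.

Form $\tilde u$ from $u$ by deleting the blocks with $|n|>M$ and adding their sum to the block $I_0$. Form $\tilde v$ in the same way. The decay and the zero sums are preserved, and $\|\tilde u-u\|+\|\tilde v-v\|\lesssim M^{-2}$. Since $\alpha^Y$ and $\beta^Y$ have period $L$,
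\begin{equation}\label{eq:moment}
\sum_j\tilde u_j/\beta_j^Y=0,\qquad\sum_k\alpha_k^Y\tilde v_k=0.
\end{equation}
Our test vectors for $X$ are $u_j'=b_j\tilde u_j$ and $v_k'=\tilde v_k/a_k$. By~\eqref{eq:ratio}, $\|u'-u\|+\|v'-v\|\lesssim1/M$.

\emph{Step 3: The residual inside the window.} Direct substitution gives
\begin{equation}\label{eq:subs}
(T_Xu')_k=a_k\bigl((T_Y+E)\tilde u\bigr)_k,\qquad(T_X^*v')_j=b_j^{-1}\bigl((T_Y+E)^*\tilde v\bigr)_j,
\end{equation}
where
\[
E_{kj}=\frac{\alpha_k^Y}{\beta_j^Y}\,\frac{e_j}{(k-t_j)(k-y_j)}.
\]
In the window, the block of $E$ with rows $I_n$ and columns $I_{n'}$ has norm $\lesssim\br{n'}\br{n-n'}^{-2}/M$. This follows from Lemma~\ref{lem:kernel} if $|n-n'|\leq1$. Otherwise, it follows by bounding the Frobenius norm with~\eqref{eq:block} and $\Phi(L)\leq L$. Thus, the restrictions of $E\tilde u$ and $E^*\tilde v$ to a block $I_n$ of the window have norm $\lesssim1/(M\br{n})$. Their norms over the whole window are $\mathcal{O}(1/M)$.

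We also have $\|T_Y\tilde u-\tau v\|+\|T_Y^*\tilde v-\tau u\|\lesssim\tau/M^2$. By~\eqref{eq:ratio},~\eqref{eq:subs}, and the decay of $u$ and $v$, both $T_Xu'-\tau v'$ and $T_X^*v'-\tau u'$ have norm $\lesssim\Phi(L)/M$ on the window.

\emph{Step 4: The residual outside the window.} Here $u_k'=v_k'=0$ and $|k|\geq2R$, while $|t_j|\leq3R/2$ on the support of $\tilde u$. By~\eqref{eq:moment}, we may replace $1/(k-t_j)$ by $1/(k-t_j)-1/k$ in the sum defining $(T_Xu')_k$. The Cauchy--Schwarz inequality on each block and~\eqref{eq:block} then give
\[
|(T_Xu')_k|\lesssim\frac{w_k^X}{\rho\,k^2}\sum_j\frac{|t_j\tilde u_j|}{\beta_j^Y}\lesssim\frac{w_k^X}{\rho}\,\frac{L^{3/2}\Phi(L)^{1/2}}{k^2}.
\]
The second identity in~\eqref{eq:moment} gives the same bound for $|(T_X^*v')_k|$, with $\rho/w_k^X$ in place of $w_k^X/\rho$. By~\eqref{eq:high} and Lemma~\ref{lem:weights}(a), $(|U_X(i2^rR)|/\rho)^{\pm2}\lesssim2^{4\gamma r}$. Lemma~\ref{lem:weights}(c) and $4\gamma<2$ now yield
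\[
\sum_{|k|\geq R}\frac{(w_k^X/\rho)^{\pm2}}{k^4}\lesssim\sum_{r\geq1}\frac{\Phi(2^rR)\,2^{4\gamma r}}{(2^rR)^3}\lesssim\frac{\Phi(R)}{R^3}\leq\frac{\Phi(L)}{M^2L^3}.
\]
So both residuals have norm $\lesssim\Phi(L)/M$ outside the window as well.

If $M_0$ is large enough, then the vector $(v',u')$ has norm at least $1$. By Steps 3 and 4, the self-adjoint operator in~\eqref{eq:spec} for $X$ has a spectral point $\pm1/\sigma$ within $\mathcal{O}(\Phi(L)/M)$ of $\tau$. Since $\tau>0$, the same is true of $1/\sigma$.
\end{proof}

\subsection{The weighted and preconditioned transform}\label{app:precond}
\begin{proof}[Proof of Theorem~\ref{thm:precond}]
Let $F$ be the unitary DFT matrix. Then $\mathcal{C}=F^*\operatorname{diag}(\lambda_k)F$, where the $\lambda_k$ are the diagonal entries of $FA^*WAF^*$. The partial fraction expansion of $1/\sin^2$ gives
\begin{equation}\label{eq:lambda}
\lambda_k=\sum_{j\in\Z}W_j\frac{\sin^2\pi(t_j-k)}{\pi^2(t_j-k)^2}.
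\end{equation}
Without preconditioning, we take $\lambda_k=1$ instead. In each case, the method is CG on the normal equations for $W^{1/2}A\,\mathcal{C}^{-1/2}$, and $W_j\asymp\lambda_k\asymp1$. The singular values therefore change by bounded factors. This preserves $\sigma_N\lesssim1$, Theorem~\ref{thm:sv}, and Lemma~\ref{lem:periodic}. Only Lemma~\ref{lem:transfer} remains to be checked.

Up to unitary factors, the inverse of the new matrix is $T^{(N)}$ with $\alpha_k$ replaced by $\alpha_k\lambda_k^{1/2}$ and $\beta_j$ by $\beta_jW_j^{1/2}$. These sequences are still periodic and comparable to $w$. The proof of Lemma~\ref{lem:transfer} is thus unchanged once~\eqref{eq:ratio} is verified for them. It suffices to show that
\[
|W_k^X-W_k^Y|+|\lambda_k^X-\lambda_k^Y|\lesssim\br{\nu}/M,\qquad k\in I_\nu,\quad|\nu|\leq2M.
\]
For Voronoi weights, this follows from $W_k^X-W_k^Y=(e_{k+1}-e_{k-1})/2$.

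For $\lambda_k$, we compare the terms of~\eqref{eq:lambda} with $j\in I_n$ for the two grids. If $|n|\leq2|\nu|+2$, then they differ by $\mathcal{O}(\br{\nu}\br{j-k}^{-2}/M)$. The terms with $|n|\geq8M$ sum to $\mathcal{O}(1/R)$ for each grid. In the remaining range, the numerators $W_j\sin^2(\pi\delta_j)/\pi^2$ differ by $\kappa n\,d_j+\mathcal{O}(\kappa+\kappa^2n^2)$, where $(d_j)$ is bounded and has period $L$. In this range we also have
\[
\frac1{(t_j-k)^2}=\frac{1+\mathcal{O}(\br{\nu}/|n|)}{(nL)^2},\qquad\frac1{(t_j-k)^2}-\frac1{(y_j-k)^2}=\mathcal{O}\!\left(\frac{\kappa}{(nL)^2}\right).
\]
The terms therefore differ by
\[
\frac{\kappa d_j}{nL^2}+\mathcal{O}\!\left(\frac{\kappa\br{\nu}}{(nL)^2}+\frac{\kappa^2}{L^2}\right).
\]
The leading parts cancel between $I_n$ and $I_{-n}$. The remainders sum to $\mathcal{O}(\kappa\br{\nu}+\kappa^2M)=\mathcal{O}(\br{\nu}/M)$, as required.
\end{proof}

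\end{document}
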